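# NEGATIVE REGRESSION AT MOST DOUBLES THE VARIANCE: INEQUALITIES WITHOUT MONOTONICITY AND WAVELET ESTIMATION FOR BIASED DATA

Claude

*Autonomous unpublished manuscript*

Abstract:

- The standard inequalities for negatively dependent data apply to monotone functions of the observations, whereas a wavelet is never monotone. This paper asks whether monotonicity can be dropped. Under pairwise negative regression, we prove that a sum of *arbitrary* functions of the individual observations has at most twice the variance that it would have under independence. The factor 2 is sharp, while under negative association the best factor is the sample size. When negative regression persists under conditioning, Bernstein and Rosenthal inequalities follow for arbitrary functions. For a class of samples with a constant sum, we also obtain the Carlen–Lieb–Loss inequality. As an application, wavelet estimators of regression derivatives from biased data keep the $L^p$ rates of the independent case, with no monotonicity assumption on the design density, the weight or the response transform.

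Key-Words:

- *Negative regression; non-monotone functions; Bernstein inequality; biased data; wavelets.*

AMS Subject Classification:

- 60E15, 62G08, 62G20, 42C40.

## 1. INTRODUCTION

We start from the biased regression model studied by Kou and Chesneau [22]. One observes pairs $(X_1,Y_1),\dots,(X_n,Y_n)$, each with density

$$f(x,y)=\frac{\omega(x,y)g(x,y)}{\mu},\qquad (x,y)\in[0,1]\times\mathbb R. \tag{1.1}$$

Here $g$ is the density of an unobserved pair $(U,V)$, the weight $\omega$ is known, and $\mu=\mathbb E\,\omega(U,V)$. The density of $U$ is denoted by $h$. The target is the $d$th derivative of

$$r(x)=\mathbb E(\rho(V)\mid U=x),\qquad x\in[0,1]. \tag{1.2}$$

Negative dependence enters this model through the sampling design. For instance, a survey may draw regions without replacement from a list that over-represents some of them, and then visit a random farm in each region.

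For independent data, wavelet estimators were studied in [11], [8] and [18]. Negatively associated data, in the sense of [21], are considered in [22]. The moment and exponential inequalities for such data [27] cover only monotone functions of the observations. For this reason, [22] takes $h$, $\omega$ and $\rho$ monotone and writes each wavelet as a difference of two nondecreasing functions. These two functions are not localized, since they stay above a positive constant to the right of the support. At level $j$, their squared $L^2[0,1]$ norms are typically of order $2^j$, and not of order 1 as used in [22, (4.9)]. This raises a question: *is there a natural kind of negative dependence under which the inequalities hold for all functions, so that no monotonicity is needed?*

We show that negative regression, which goes back to Lehmann [23], is such a condition. Let $W_1,\dots,W_n$ be real random variables, each stochastically nonincreasing in each of the others. Our main result, Theorem 3.1, gives

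$$\operatorname{Var}\sum_{i=1}^n u_i(W_i)\le 2\sum_{i=1}^n\operatorname{Var}u_i(W_i)\quad\text{for all square integrable }u_1,\dots,u_n. \tag{1.3}$$

It also covers random vectors. The table summarizes what we obtain for arbitrary functions.

| Assumption | What holds | What can fail |
|---|---|---|
| Negative association | the trivial factor $n$ in (1.3) | every smaller factor |
| Pairwise negative regression | the factor 2 | Bernstein's inequality |
| Negative regression | Bernstein's and Rosenthal's inequalities | Bennett's inequality |
| Full negative regression, constant sum, an exponential moment | $\mathbb E\prod_i u_i\le\prod_i\lVert u_i\rVert_2$ | every exponent below 2 |

For two-valued variables every function is monotone, and (1.3) is elementary. The concentration theorem of Garbe and Vondrák [17] under negative regression also concerns two-valued variables. Bounds of the type (1.3) are known for particular laws, such as Latin hypercubes [24], spheres, permutations and related models [6], [7], [2], and pairwise Gaussian vectors [19]. To our knowledge, (1.3) has not been obtained for general variables from a qualitative dependence assumption. Our proof is of Perron–Frobenius type. Its closest precedent is Schriever [26], who used the cone of monotone scores in the correspondence analysis of finite tables. The sources of the other ideas are given where they are used.

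Section 2 states the assumptions. The variance inequality is proved in Section 3 and the other inequalities in Section 4. Section 5 recalls some facts on wavelets. The linear and nonlinear estimators are treated in Sections 6 and 7, and Section 8 concludes.

## 2. ASSUMPTIONS ON THE MODEL

Let $W=(W_1,\dots,W_n)$ have entries in $\mathbb R^\ell$, and write $W_I=(W_i)_{i\in I}$. Euclidean spaces are ordered coordinatewise, and all functions are Borel.

We write $Z\downarrow Z'$ if $Z$ is stochastically nonincreasing in $Z'$. Precisely, there are a version $(\nu_x)$ of the conditional law of $Z$ given $Z'=x$, and a Borel set $D$ with $\mathbb P(Z'\in D)=1$, such that for $x\le y$ in $D$ one can couple $Z^x\sim\nu_x$ and $Z^y\sim\nu_y$ with $Z^y\le Z^x$. By Strassen's theorem, this can be checked on upper sets.

A function $u$ of $W_i$ is called *nondecreasing* if it is so on a Borel set that contains $W_i$ almost surely. It is called *flat* if both $u$ and $-u$ are nondecreasing.

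**Definition 2.1.** The sample $W$ has *pairwise negative regression* if, for all $i\ne j$,

- **(N1)** $W_j\downarrow W_i$;
- **(N2)** square integrable flat functions of $W_i$ and of $W_j$ are uncorrelated.

It has *negative regression* if, for every $I\subset\{1,\dots,n\}$, possibly empty, and almost every $w$, the family $(W_i)_{i\notin I}$ has pairwise negative regression conditionally on $W_I=w$.

For real variables, flat functions are constant and (N2) is automatic. The same holds when the law of $W_i$ is equivalent to a product measure. Indeed, two independent points $x,y$ drawn from that measure satisfy $u(x)=u(x\vee y)=u(y)$ almost surely if $u$ is flat. Condition (N2) excludes degenerate vectors such as $W_1=\dots=W_n=(Z,-Z)$, for which (N1) is empty.

The usual definition for real variables [15] requires $W_J\downarrow W_I$ for all disjoint $I,J$. We call this *full* negative regression. It implies negative regression, as one sees by fixing $W_I$ in the relation $W_j\downarrow W_{I\cup\{i\}}$. It neither implies nor follows from negative association [28].

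The following laws have full negative regression.

- *Sampling without replacement and random permutations of real numbers.* Removing larger values leaves smaller ones.
- *Multinomial, multivariate hypergeometric, Dirichlet and Dirichlet-multinomial laws, and independent log-concave variables conditioned on their sum.* Given $W_I$, the other entries have a law of the same type with total $c-\sum_{i\in I}W_i$, and they increase stochastically with that total. In the log-concave case this is Efron's theorem [16].

This list contains all the dependent examples in [22, Section 2]. Moreover, if the $\ell$ coordinate sequences of $W$ are independent and each has negative regression, then so does $W$, because all the conditional laws factorize. Latin hypercube samples are of this form.

We write $A\lesssim B$ if $A\le CB$, where $C$ does not depend on $n$, the wavelet indices or the joint law of the sample. We write $A\sim B$ if $A\lesssim B\lesssim A$. For the model (1.1)–(1.2) and a loss exponent $1\le p<\infty$, our assumptions are as follows.

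**A1.** $(X_i,Y_i)=T_i(W_i)$, where $W$ has negative regression and the maps $T_i$ are arbitrary. Neither $W$ nor the $T_i$ need be known.

**A2.** The density $h$ is known, and $h\ge c_1>0$ on $[0,1]$.

**A3.** $0<c_2\le\omega\le c_3$.

**A4.** The function $\rho$ is known, and $\mathbb E(|\rho(V)|^{\max(p,2)}\mid U)\le c_4$.

**A5.** The function $r$, extended by zero, has an integrable weak derivative $r^{(d)}$ on $\mathbb R$.

In the survey example, $W_i$ consists of the label of the $i$th region and an independent uniform variable that selects the farm. Thus A1 holds, although the observed pairs need not be negatively associated.

## 3. VARIANCE INEQUALITY

In this section and the next, for square integrable functions $u_i$, we put

$$S=\sum_{i=1}^n\big(u_i(W_i)-\mathbb Eu_i(W_i)\big),\qquad \sigma^2=\sum_{i=1}^n\operatorname{Var}u_i(W_i).$$

Conditional expectation operators need not be compact, so we use a Perron–Frobenius argument that requires no eigenvector.

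**Lemma 3.1.** *Let $A$ be a bounded self-adjoint operator on a real Hilbert space, and let $\mathcal K$ be a closed convex cone such that $\mathcal K-\mathcal K$ is dense. Suppose that $A\mathcal K\subset\mathcal K$ and that $A$ vanishes on $\mathcal L=\mathcal K\cap(-\mathcal K)$. If $\theta\ge0$ and $\langle Au,u\rangle\le\theta\|u\|^2$ for all $u\in\mathcal K$, then $\|A\|\le\theta$.*

**Proof of Lemma 3.1:** Fix $u\in\mathcal K$.

• The spectrum above $\theta$.

For $t\ge0$, the power series shows that $e^{tA}u\in\mathcal K$. Hence $\frac{d}{dt}\|e^{tA}u\|^2\le2\theta\|e^{tA}u\|^2$, and

$$\|e^{tA}u\|\le e^{\theta t}\|u\|. \tag{3.1}$$

Letting $t\to\infty$, we see that the spectral projection of $A$ on $(\theta,\infty)$ annihilates $u$. By density, this projection is zero.

• The spectrum below $-\theta$.

Let $v$ belong to the dual cone $\mathcal K^*=\{v:\langle v,u'\rangle\ge0\text{ for all }u'\in\mathcal K\}$. The numbers $a_k=\langle A^ku,v\rangle$ are nonnegative. By (3.1),

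$$0\le a_k\frac{t^k}{k!}\le\langle e^{tA}u,v\rangle\le e^{\theta t}\|u\|\|v\|.$$

Take $t=k/\theta'$ with $\theta'>\theta$, apply Stirling's formula, and let $\theta'\downarrow\theta$. This gives $\limsup_k a_k^{1/k}\le\theta$.

Let $\tau$ be the real signed spectral measure of $A$ associated with $(u,v)$, and put $G(z)=\int(z-x)^{-1}\tau(dx)$. For large $|z|$,

$$G(z)=\sum_{k\ge0}a_kz^{-k-1}.$$

The series converges for $|z|>\theta$, so the equality extends to the connected set $\{|z|>\theta,\ \operatorname{Im}z>0\}$. The series is real on $(-\infty,-\theta)$. Therefore $\operatorname{Im}G(x+\mathrm i\varepsilon)\to0$ locally uniformly on this half-line as $\varepsilon\downarrow0$. By Stieltjes inversion, $\tau$ vanishes there.

Let $\Pi$ be the spectral projection on $(-\infty,-\theta)$. We have shown that $\langle\Pi u,v\rangle=0$ for all $v\in\mathcal K^*$. Hence $\pm\Pi u\in\mathcal K^{**}=\mathcal K$, so $\Pi u\in\mathcal L$ and $A\Pi u=0$. Since $A$ is injective on the range of $\Pi$, we get $\Pi u=0$. By density, $\Pi=0$. □

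We can now state the main theorem.

**Theorem 3.1.** *Let $W$ have pairwise negative regression. Let $\theta$ be the smallest number in $[0,1]$ such that $\operatorname{Var}S\ge(1-\theta)\sigma^2$ whenever all the $u_i$ are nondecreasing. Then, for arbitrary square integrable $u_i$,*

$$(1-\theta)\sigma^2\le\operatorname{Var}S\le(1+\theta)\sigma^2\le2\sigma^2.$$

**Proof of Theorem 3.1:** Let $\mathcal H$ be the space of tuples $u=(u_1,\dots,u_n)$ with $\mathbb Eu_i(W_i)=0$ and $\|u\|^2=\sum_i\mathbb Eu_i(W_i)^2<\infty$. Define

$$(Au)_i(x)=-\sum_{j\ne i}\mathbb E\big(u_j(W_j)\mid W_i=x\big).$$

This operator is bounded, and

$$\langle Au,v\rangle=-\sum_{i\ne j}\operatorname{Cov}\big(v_i(W_i),u_j(W_j)\big). \tag{3.2}$$

Thus $A$ is self-adjoint and $\langle Au,u\rangle=\sigma^2-\operatorname{Var}S$.

Let $\mathcal K$ be the convex cone of tuples with nondecreasing entries. It is closed, since an $L^2$ convergent sequence has an almost surely convergent subsequence. The centered indicators of upper orthants span a dense subspace in each coordinate, so $\mathcal K-\mathcal K$ is dense.

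Suppose that $u_j$ is nondecreasing on a set $D_j$ of full measure. For almost every $x$, the conditional law of $W_j$ given $W_i=x$ is concentrated on $D_j$ and integrates $u_j$. The coupling in (N1) then shows that $\mathbb E(u_j(W_j)\mid W_i=x)$ is nonincreasing on a set of full measure. Hence $A\mathcal K\subset\mathcal K$.

It follows that $A\mathcal L\subset\mathcal L$. For $u\in\mathcal L$, both $u$ and $Au$ have flat entries, so (3.2) and (N2) give $\langle Au,Au\rangle=0$.

Finally, $\langle Au,u\rangle\le\theta\|u\|^2$ on $\mathcal K$ by the definition of $\theta$. Lemma 3.1 yields $|\sigma^2-\operatorname{Var}S|\le\theta\sigma^2$ on all of $\mathcal H$. □

Thus the relative loss on any function never exceeds the best relative gain on monotone functions. The factor 2 is attained by independent antithetic pairs $(Z,1-Z)$, with $Z$ uniform on $[0,1]$, and a common function satisfying $u(x)=u(1-x)$.

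Negative association behaves quite differently, already for variables with three values.

**Proposition 3.1.** *For every $n\ge2$, there is an exchangeable negatively associated sample in $\{-1,0,1\}^n$ for which the functions $u_i=\mathbf 1_{\{0\}}$ give $\operatorname{Var}S=n\sigma^2>0$.*

**Proof of Proposition 3.1:** We perturb a strictly negatively associated law; such laws are studied in [25]. Let $N(x)$ be the number of zero coordinates of $x$, and consider the probability mass function

$$\pi(x)\propto a_{N(x)}\Big(1-\delta\sum_{i<j}x_ix_j\Big),\qquad a_0=1,\quad a_k\ge0,\quad 0<\delta<n^{-2}. \tag{3.3}$$

Negative association means that $\operatorname{Cov}(u,v)\le0$ whenever $u$ and $v$ are indicators of nonempty proper upper sets depending on disjoint groups of coordinates. Each such set contains the largest point and omits the smallest. So $u$ is nondecreasing and nonconstant on $\{-1,1\}^n$, and the average $\widehat u$ of $u(x)\sum_ix_i$ over this cube is positive. The same holds for $\widehat v$.

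If $a_1=\dots=a_n=0$, expansion in $\delta$ gives

$$\operatorname{Cov}(u,v)=-\delta\,\widehat u\,\widehat v+O(\delta^2).$$

Fix $\delta$ so small that these finitely many covariances are negative. They remain negative for all sufficiently small $a_1,\dots,a_n$. Choose $a_n>0$ small and $a_1=\dots=a_{n-1}=0$. The $n$ events $\{W_i=0\}$ then coincide, which proves the claim. □

## 4. EXPONENTIAL AND MOMENT INEQUALITIES

For $\eta\ge1$, let $\mathcal V(\eta)$ be the class of laws of $W$ with the following property: for every $I$ and almost every $w$, the conditional law given $W_I=w$ satisfies $\operatorname{Var}S\le\eta\sigma^2$ for all $u_1,\dots,u_n$. By Theorem 3.1, negative regression implies membership in $\mathcal V(2)$.

On finite spaces this property is known as spectral independence [1], and concentration under spectral assumptions is studied in [13] and [12]. We need its stability under biasing on general spaces. The proof below represents a biased law as a mixture of conditional laws, as in the field dynamics of [10], and follows the trickle-down idea of [9]. We claim no novelty for this technique.

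**Lemma 4.1.** *Let $P\in\mathcal V(\eta)$ and $0\le\lambda<1/\eta$. Let $Q(dw)\propto\prod_i\omega_i(w_i)\,P(dw)$, where $1\le\omega_i\le e^\lambda$. Then $Q\in\mathcal V(\eta/(1-\eta\lambda))$.*

**Proof of Lemma 4.1:** Suppose first that $1\le\omega_i\le e^\delta$ with $\delta\le1/n$. In this proof, the constants in $O(\cdot)$ depend only on $n$. Both $dQ/dP$ and $dP/dQ$ are $1+O(\delta)$. Center $S$ and compute $\sigma^2$ under $Q$, and put $v=\mathbb E_QS^2$. Then

$$(\mathbb E_PS)^2\le O(\delta^2)v,\qquad \operatorname{Var}_PS\le(1+O(\delta))v. \tag{4.1}$$

For $g_i=\mathbb E_P(S\mid W_i)-\mathbb E_PS$, we have $\sum_i\mathbb E_Pg_i^2=\operatorname{Cov}_P(S,\sum_ig_i)$. The Cauchy–Schwarz inequality and $P\in\mathcal V(\eta)$ therefore give

$$\sum_i\mathbb E_Pg_i^2\le\eta\operatorname{Var}_PS. \tag{4.2}$$

Draw $W$ from $Q$. Given $W$, put each index $i$ in a set $B$ independently, with probability $1-1/\omega_i(W_i)\le\delta$. On $\{B=I\}$, the law of $W$ is proportional to $\prod_{i\in I}(\omega_i(w_i)-1)P(dw)$. Hence, given $\mathcal G=\sigma(B,W_B)$, the law of $W$ is $P(\,\cdot\mid W_B)$. It follows that

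$$\mathbb E\operatorname{Var}(S\mid\mathcal G)\le\eta\sum_i\mathbb E\operatorname{Var}(u_i(W_i)\mid\mathcal G)\le\eta\sigma^2.$$

We bound $\mathbb E[\mathbb E(S\mid\mathcal G)^2]$ according to the size of $B$. The event $B=\varnothing$ contributes $O(\delta^2)v$ by (4.1). The event $|B|\ge2$ contributes at most $\mathbb E(S^2\mathbf 1_{|B|\ge2})\le n^2\delta^2v$. By (4.1) and (4.2), the singletons contribute at most

$$\delta\sum_i\mathbb E_Q\big[\mathbb E_P(S\mid W_i)^2\big]\le\eta(\delta+O(\delta^2))v.$$

The law of total variance now gives $(1/\eta-\delta-C_n\delta^2)v\le\sigma^2$.

Almost every conditional law of $P$ belongs to $\mathcal V(\eta)$, and biasing commutes with conditioning. Thus $Q\in\mathcal V(\eta')$ with $1/\eta'=1/\eta-\delta-C_n\delta^2$, provided that this number is positive.

In the general case, apply this step $k$ times with the weights $\omega_i^{1/k}$. The final reciprocal constant is $1/\eta-\lambda-C_n\lambda^2/k$. Let $k\to\infty$. □

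**Theorem 4.1.** *Let $W$ have negative regression.*

*(i) If each $u_i$ takes its values in an interval of length $M$, then, for $|\lambda|<1/(2M)$ and $t>0$,*

$$\ln\mathbb Ee^{\lambda S}\le\frac{\sigma^2\lambda^2}{1-2M|\lambda|},\qquad \mathbb P(|S|\ge t)\le2\exp\Big\{-\frac{t^2}{4(\sigma^2+Mt)}\Big\}.$$

*(ii) For $p\ge2$, there is $C_p$, depending only on $p$, such that for all $u_i$,*

$$\mathbb E|S|^p\le C_p\Big(\sigma^p+\sum_{i=1}^n\mathbb E|u_i(W_i)-\mathbb Eu_i(W_i)|^p\Big).$$

**Proof of Theorem 4.1:** Assume that the $u_i=u_i(W_i)$ are centered and that $\sigma>0$.

**(i)** We have $|u_i|\le M$. For $0\le\lambda<1/(2M)$, let $\mathbb E_\lambda$ refer to the law biased by $e^{\lambda S}$. By Theorem 3.1 and Lemma 4.1, this law belongs to $\mathcal V(\eta_\lambda)$, where $\eta_\lambda=2/(1-2M\lambda)$. Put $v(\lambda)=\mathbb E_\lambda\sum_iu_i^2$. Then

$$v'(\lambda)=\operatorname{Cov}_\lambda\Big(\sum_iu_i^2,S\Big)\le\eta_\lambda\Big(\mathbb E_\lambda\sum_iu_i^4\Big)^{1/2}v(\lambda)^{1/2}\le\eta_\lambda Mv(\lambda).$$

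Hence $v(\lambda)\le\sigma^2/(1-2M\lambda)$, and

$$\frac{d^2}{d\lambda^2}\ln\mathbb Ee^{\lambda S}=\operatorname{Var}_\lambda S\le\frac{2\sigma^2}{(1-2M\lambda)^2}\le\frac{d^2}{d\lambda^2}\,\frac{\sigma^2\lambda^2}{1-2M\lambda}.$$

Integrating twice, and doing the same for $-S$, gives the first bound. The second is Markov's inequality with $\lambda=t/(2\sigma^2+2Mt)$.

**(ii)** Rescale so that $\sigma=1$. By (i), the centered sum of the $u_i\mathbf 1_{|u_i|\le1}$ has a bounded $p$th moment. It remains to bound $\mathbb ET^p$, where $T=\sum_i|u_i|\mathbf 1_{|u_i|>1}$.

For $k\ge1$, let $N_k$ count the indices with $2^{k-1}<|u_i|\le2^k$, and let $m_k=\mathbb EN_k\le1$. Part (i), applied to indicators with $\lambda=1/4$, gives $\mathbb Ee^{N_k/4}\le e^{m_k}$. Therefore

$$\mathbb EN_k^{2p}\lesssim\mathbb E(e^{N_k/4}-1)\lesssim m_k.$$

Let $R=\max_k2^kN_k^2$. Since $N_k$ is an integer, it vanishes when $2^k>R$. Thus

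$$T\le\sum_k2^kN_k\le\sum_{2^k\le R}(2^kR)^{1/2}\le4R.$$

We conclude that $\mathbb ET^p\lesssim\sum_k2^{kp}\mathbb EN_k^{2p}\lesssim\sum_k2^{kp}m_k\lesssim\sum_i\mathbb E|u_i|^p$. □

Pairwise negative regression would not suffice here. The $n=2^k-1$ nonempty products of $k$ independent random signs are pairwise independent, and they all equal 1 with probability $1/(n+1)$.

For samples with a constant sum, a stronger inequality holds. It uses the dependence condition of [3], which follows from full negative regression. The proof adapts the Lipschitz contraction method of Caputo, Münch and Salez [4] and Caputo and Salez [5].

**Theorem 4.2.** *Let $W_1,\dots,W_n$ be real, with $\sum_iW_i$ constant and $\mathbb Ee^{\varepsilon|W_i|}<\infty$ for some $\varepsilon>0$. Suppose that $(W_j)_{j\ne i}\downarrow W_i$ for each $i$. Then, for all nonnegative $g_i$,*

$$\mathbb E\prod_{i=1}^ng_i(W_i)\le\prod_{i=1}^n\big(\mathbb Eg_i(W_i)^2\big)^{1/2}. \tag{4.3}$$

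**Proof of Theorem 4.2:** Fix $a>2$. For bounded Lipschitz functions $u_i$, let $L$ be the largest of their Lipschitz constants, and put

$$R(u)=\frac{\mathbb E\exp\sum_iu_i(W_i)}{\prod_i\|e^{u_i(W_i)}\|_a},\qquad F_i(x)=\mathbb E\Big(\exp\sum_{j\ne i}u_j(W_j)\Bigm|W_i=x\Big).$$

For $x\le y$ in a set of full measure, couple the two conditional laws so that $W_j^y\le W_j^x$ for all $j\ne i$. Because the sum is constant,

$$\sum_{j\ne i}|W_j^x-W_j^y|=y-x.$$

Hence $\ln F_i$ is bounded and $L$-Lipschitz on that set. Extend it to $\mathbb R$ with the same properties.

By the equality case of Hölder's inequality, replacing $u_i$ by $(\ln F_i)/(a-1)$ does not decrease $R$. Making this replacement successively for $i=1,\dots,n$ leaves every Lipschitz constant at most $L/(a-1)$.

Repeat the cycle, normalizing by $u_i(0)=0$, which does not change $R$. After $k$ cycles, $|u_i(x)|\le L(a-1)^{-k}|x|$. By the exponential moment and dominated convergence, $R$ tends to 1. Since it never decreased, its initial value was at most 1.

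Letting $a\downarrow2$ gives (4.3) for $g_i=e^{u_i}$. Bounded almost sure approximation extends this to all bounded Borel $u_i$, and truncation gives the general case. □

In particular, $\mathbb Ee^{\lambda S}\le\prod_i(\mathbb Ee^{2\lambda u_i})^{1/2}$ for centered $u_i$. So the Chernoff bound of the independent case holds with its exponent halved. An antithetic pair shows that the exponent 2 in (4.3) is optimal.

For Dirichlet$(1/2,\dots,1/2)$ vectors and for permutations, (4.3) gives the inequalities of Carlen, Lieb and Loss on the sphere [6] and for permanents [7]. Theorem 4.2 needs no symmetry. It applies, for example, to arbitrary independent log-concave variables conditioned on their sum. The constant sum cannot be omitted.

**Proposition 4.1.** *For every $n\ge3$, there are $b_n>0$ and exchangeable samples in $\{-1,0,1\}^n$ with full negative regression such that $\mathbb P(W_1=0)$ is positive and arbitrarily small, while*

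$$\mathbb P(W_1=\dots=W_n=0)\ge b_n\,\mathbb P(W_1=0).$$

**Proof of Proposition 4.1:** In (3.3), take $a_k=\varepsilon\tau^k$ for $k\ge1$, where $0<\varepsilon\le1$. Then $a_{k+1}/a_k\le\tau$ for all $k\ge0$. As $\tau\to0$, the conditional law of the other coordinates given $W_I=w$ converges, uniformly in $\varepsilon$, to the law on $\{-1,1\}^{I^c}$ proportional to the bracket in (3.3).

Let $v$ be the indicator of a nonempty proper upper set in these coordinates. Its expectation under the limit law is

$$c_{v,I}(\delta)-\delta\,\widehat v\sum_{i\in I}w_i+O(\delta^2),$$

where $c_{v,I}(\delta)$ does not depend on $w$. For small $\delta$, this is strictly decreasing in $w$. There are finitely many comparisons, so full negative regression holds for some fixed $\delta,\tau>0$ and all $\varepsilon$. As $\varepsilon\to0$, both probabilities in the statement are of exact order $\varepsilon$. □

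Hence, without a constant sum, (4.3) fails even if 2 is replaced by any exponent below $n$. Taking $u_i=\mathbf 1_{\{0\}}$, $t=n/2$ and $\varepsilon\to0$ also rules out a Bennett bound $C\exp\{-ct\ln(1+t/\sigma^2)\}$ with universal constants.

## 5. WAVELETS AND BESOV SPACES

Let $\phi$ and $\psi$ be a compactly supported Daubechies scaling function and wavelet of class $C^m$, where $m>\max(s,d)$ and $s>0$ is the smoothness below. For $\chi\in\{\phi,\psi\}$, put $\chi_{j,k}=2^{j/2}\chi(2^j\cdot-k)$. Sums over $k$ run over the $O(2^j)$ indices for which the support meets $[0,1]$. We write $\alpha_{j,k}=\langle r^{(d)},\phi_{j,k}\rangle$, $\beta_{j,k}=\langle r^{(d)},\psi_{j,k}\rangle$ and $P_jr^{(d)}=\sum_k\alpha_{j,k}\phi_{j,k}$.

We use two standard facts [20]. First,

$$\Big\|\sum_ka_k\chi_{j,k}\Big\|_p\lesssim2^{j(1/2-1/p)}\|a\|_p. \tag{5.1}$$

Second, membership of $r^{(d)}$ in the Besov ball $B^s_{\tilde p,q}(H)$, with $\tilde p,q\in[1,\infty]$, implies $\|\beta_j\|_{\tilde p}\lesssim2^{-j(s+1/2-1/\tilde p)}$ for $j\ge0$.

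From now on, $r^{(d)}\in B^s_{\tilde p,q}(H)$, and either $\tilde p\ge p$ or $s>1/\tilde p$. Put $p_0=\min(p,\tilde p)$ and $s'=s-1/p_0+1/p>0$. Hölder's inequality and (5.1) give

$$\|\beta_j\|_{p_0}\lesssim2^{-j(s+1/2-1/p_0)},\qquad \|r^{(d)}-P_jr^{(d)}\|_p\lesssim2^{-js'}. \tag{5.2}$$

## 6. LINEAR WAVELET ESTIMATION

We keep the estimators of [8], [18] and [22]. Let $\widehat\mu_n=[n^{-1}\sum_i1/\omega(X_i,Y_i)]^{-1}$ and

$$\widehat\alpha_{j,k}=(-1)^d\frac{\widehat\mu_n}{n}\sum_{i=1}^n\frac{\rho(Y_i)\,\phi^{(d)}_{j,k}(X_i)}{\omega(X_i,Y_i)h(X_i)},\qquad \widehat r_n^{(d)}=\sum_k\widehat\alpha_{j_0,k}\phi_{j_0,k}.$$

Define $\widehat\beta_{j,k}$ in the same way with $\psi$, and put $t_j=2^{jd}\sqrt{\ln n/n}$.

**Lemma 6.1.** *Assume A1–A5. If $1\le2^j\lesssim n$, then*

$$\mathbb E|\widehat\alpha_{j,k}-\alpha_{j,k}|^p+\mathbb E|\widehat\beta_{j,k}-\beta_{j,k}|^p\lesssim2^{jdp}n^{-p/2}.$$

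*If $\rho$ is bounded and $2^j\lesssim n/\ln n$, then, for every sufficiently large constant $\kappa$,*

$$\mathbb P(|\widehat\beta_{j,k}-\beta_{j,k}|>\kappa t_j/2)\le2n^{-p}.$$

**Proof of Lemma 6.1:** We treat $\beta_{j,k}$; the argument for $\alpha_{j,k}$ is identical. Set

$$\zeta_i=\frac{\mu}{\omega(X_i,Y_i)},\qquad \xi_i=(-1)^d\zeta_i\frac{\rho(Y_i)\psi^{(d)}_{j,k}(X_i)}{h(X_i)},\qquad \gamma_i=\xi_i-\beta_{j,k}\zeta_i.$$

By (1.1) and A5, $\mathbb E\zeta_i=1$ and $\mathbb E\xi_i=(-1)^d\int r\psi^{(d)}_{j,k}=\beta_{j,k}$. Thus $\gamma_i$ is a centered function of $W_i$. Since $\zeta_i\ge c_2/c_3$,

$$|\widehat\beta_{j,k}-\beta_{j,k}|=\frac{|\sum_i\gamma_i|}{\sum_i\zeta_i}\lesssim\frac1n\Big|\sum_i\gamma_i\Big|.$$

For $a\in\{2,\max(p,2)\}$, Conditions A2–A4 give

$$\mathbb E|\xi_i|^a\lesssim\int_0^1|\psi^{(d)}_{j,k}|^ah^{1-a}\lesssim2^{j(da+a/2-1)}.$$

In particular, $|\beta_{j,k}|\lesssim2^{jd}$, so $\gamma_i$ satisfies the same moment bounds. The first assertion follows from Theorem 4.1(ii) when $p>2$, and from Theorem 3.1 and Jensen's inequality when $p\le2$.

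If $\rho$ is bounded, apply Theorem 4.1(i) with $M\lesssim2^{j(d+1/2)}$ and $\sigma^2\lesssim n2^{2jd}$. The probability is at most $2\exp\{-c\kappa^2\ln n/(1+\kappa)\}$, which gives the second assertion. □

**Theorem 6.1.** *Assume A1–A5, and take $2^{j_0}\sim n^{1/(2s'+2d+1)}$. Then*

$$\mathbb E\|\widehat r_n^{(d)}-r^{(d)}\|_p^p\lesssim n^{-\frac{s'p}{2s'+2d+1}}.$$

*For $p\le2$, pairwise negative regression suffices in A1.*

**Proof of Theorem 6.1:** By (5.1) and Lemma 6.1,

$$\mathbb E\|\widehat r_n^{(d)}-P_{j_0}r^{(d)}\|_p^p\lesssim\big(2^{j_0(2d+1)}/n\big)^{p/2}. \tag{6.1}$$

Add the approximation error $2^{-j_0s'p}$ from (5.2). For $p\le2$, only Theorem 3.1 has been used. □

There is also a finite-sample comparison. If $\mu$ is known and replaces $\widehat\mu_n$, Theorem 3.1 shows that the mean integrated squared error is at most twice its value for independent data, for every $n$ and $j_0$.

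## 7. NONLINEAR WAVELET ESTIMATION

Take $2^{j_0}\sim n^{1/(2m+2d+1)}$, $2^{j_1}\sim(n/\ln n)^{1/(2d+1)}$ and $\kappa$ as in Lemma 6.1. The hard thresholding estimator, which does not depend on $s$, is

$$\widetilde r_n^{(d)}=\sum_k\widehat\alpha_{j_0,k}\phi_{j_0,k}+\sum_{j=j_0}^{j_1}\sum_k\widehat\beta_{j,k}\mathbf 1_{|\widehat\beta_{j,k}|\ge\kappa t_j}\psi_{j,k}.$$

**Theorem 7.1.** *Assume A1–A5 with $\rho$ bounded. Put $p_*=p(2d+1)/(2s+2d+1)$ and*

$$\alpha=\begin{cases}\dfrac{s}{2s+2d+1},&\tilde p>p_*,\\[2mm] \dfrac{s-1/\tilde p+1/p}{2(s-1/\tilde p)+2d+1},&\tilde p\le p_*.\end{cases}$$

*If $\tilde p\ne p_*$, then*

$$\mathbb E\|\widetilde r_n^{(d)}-r^{(d)}\|_p^p\lesssim(\ln n/n)^{\alpha p}.$$

*If $\tilde p=p_*$, the same bound holds with an extra factor $(\ln n)^p$.*

**Proof of Theorem 7.1:** We follow the classical scheme of [14]. Write $\varepsilon=\sqrt{\ln n/n}$, $\bar d=d+1/2$ and

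$$b(v)=v(s+\bar d-1/p_0)-(p\bar d-1).$$

Then $b(p)=ps'>0$, and $b(p_0)$ has the sign of $\tilde p-p_*$. We also have

$$2\alpha\le\min\{s/(s+\bar d),\ s'/\bar d\}. \tag{7.1}$$

This is clear if $p_0=p$. Otherwise it follows from $s>1/p_0$ and the identity $s'(s+\bar d)-s(s+\bar d-1/p_0)=b(p_0)/(pp_0)$.

On the event $|\widehat\beta_{j,k}-\beta_{j,k}|\le\kappa t_j/2$, the error of the thresholded coefficient is $\lesssim\min(|\beta_{j,k}|,t_j)$. It is always at most $|\widehat\beta_{j,k}-\beta_{j,k}|+\kappa t_j$. By the Cauchy–Schwarz inequality and Lemma 6.1, whose moment bound we use with exponent $2p$,

$$\mathbb E\big|\widehat\beta_{j,k}\mathbf 1_{|\widehat\beta_{j,k}|\ge\kappa t_j}-\beta_{j,k}\big|^p\lesssim\min(|\beta_{j,k}|,t_j)^p+t_j^pn^{-p/2}.$$

Define $e_j\ge0$ by $e_j^p=2^{j(p/2-1)}\sum_k\min(|\beta_{j,k}|,t_j)^p$. Minkowski's inequality, (5.1), (5.2), (6.1) and $\varepsilon2^{j_1\bar d}\sim1$ give

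$$\big(\mathbb E\|\widetilde r_n^{(d)}-r^{(d)}\|_p^p\big)^{1/p}\lesssim n^{-\frac{m}{2m+2d+1}}+\varepsilon^{s'/\bar d}+n^{-1/2}+\sum_{j=j_0}^{j_1}e_j.$$

By (7.1), the first three terms are $\lesssim\varepsilon^{2\alpha}$. For the last one, counting the coefficients and using (5.2) give, respectively,

$$e_j\lesssim\varepsilon2^{j\bar d},\qquad e_j^p\lesssim\varepsilon^{p-v}2^{-jb(v)}\quad(p_0\le v\le p). \tag{7.2}$$

**(i)** The case $b(p_0)>0$. Choose $2^J\sim\varepsilon^{-1/(s+\bar d)}$. Use the first bound in (7.2) for $j\le J$, and the second with $v=p_0$ for $j>J$. Both geometric sums are $\lesssim\varepsilon^{s/(s+\bar d)}=\varepsilon^{2\alpha}$.

**(ii)** The case $b(p_0)\le0$. Choose $2^J\sim\varepsilon^{-1/(s+\bar d-1/p_0)}$. The second bound in (7.2) becomes $e_j\lesssim\varepsilon^{2\alpha}2^{(J-j)b(v)/p}$. Use $v=p_0$ for $j\le J$ and $v=p$ for $j>J$. The sum is $\lesssim\varepsilon^{2\alpha}$ if $b(p_0)<0$, and $\lesssim\varepsilon^{2\alpha}\ln n$ if $b(p_0)=0$. □

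The exponents in Theorems 6.1 and 7.1 are those obtained for independent data in [8] and [18]. The logarithmic factor is smaller than the factor $(\ln n)^{3p/2}$ stated in [22].

## 8. CONCLUDING REMARKS

Under negative regression, monotonicity of the summands is not needed. The reason is that the operator $A$ maps the monotone cone into itself, so its behavior on that cone controls its whole spectrum. Negative association only fixes the sign of $\langle Au,v\rangle$ on the cone, and Proposition 3.1 shows that this gives no such control.

The inequalities are unchanged by arbitrary transformations of the individual observations. They therefore apply equally to kernel and orthogonal series estimators, in any dimension. We have not optimized the coefficient of $Mt$ in Theorem 4.1, and we do not know whether the exponential moment in Theorem 4.2 is needed. No claim is made here about estimation rates under negative association alone.
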